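# Dimension-independent complexity of the combination technique for optimal control problems constrained by random PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the combination technique of Nobile and Vanzan for optimal control problems constrained by random partial differential equations, without control constraints. Its known complexity bound is restricted to finitely many random variables and assumes that the mixed differences of the optimal controls decay in product form. We prove that, when the discrete optimality conditions are uniformly stable and holomorphic in the control, these mixed differences inherit the weighted summability and the product decay of the mixed differences of the gradients, with no loss. For gradients that depend holomorphically on countably many uniform variables with $\ell^p$ anisotropy, $p\le1$, we construct a-priori index sets that converge at the rate $2/p-1$ on a fixed mesh. If the mixed spatial differences of the gradients have product decay and the same holomorphy, and $2/p-1$ exceeds the spatial rate, the finite-dimensional complexity persists, including the logarithmic factor. We verify the stability and regularity hypotheses for elliptic control with bilinear elements on a square. There, with linear-cost solvers and an expansion of the log-coefficient that is $p$-summable in $W^{3,\infty}$ for some $p<2/3$, work $W$ gives an error $O(W^{-2}\log^3W)$. No choice of index set improves this order in general.

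## 1. Introduction

In this work we study the combination technique (CT) introduced by Nobile and Vanzan [9] for optimal control problems (OCPs) under uncertainty. The problem has the form

$$
\begin{cases}
\min_{u\in U}\ J(u):=\mathbb E[F(y(\zeta))]+\frac\nu2\|u\|_U^2,\\
\langle e(y(\zeta),\zeta),v\rangle=\langle\phi+\mathcal Bu,v\rangle\quad\forall v\in V,\ \text{a.e. }\zeta\in\Gamma,
\end{cases}\tag{1.1}
$$

where the control $u$ is deterministic and $\zeta$ is a finite or infinite sequence of random variables.

Replacing the expectation by a rule with positive weights preserves the convexity of (1.1). Quasi-Monte Carlo rules are of this kind, and [4] proves dimension-independent rates of up to almost first order for them. Sparse grids can be much faster. For holomorphic integrands with $\ell^p$ anisotropy, Zech and Schwab [15] proved the rate $2/p-1$ for Smolyak quadrature, and multilevel and multi-index versions are analyzed in [5, 6, 14]. These rules, however, have negative weights.

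Following the idea of [3], the CT solves many small OCPs, each with a tensor Gauss rule, and combines the minimizers $u^{\alpha,\beta}$. Here $\alpha$ specifies the mesh and $\beta$ the quadrature. The main theorem of [9] states that, asymptotically in the work $W$,

$$
\text{Error}\le C\,W^{-\mu}(\log W)^{(\mu+1)(\mathfrak n-1)},\tag{1.2}
$$

where $\mu$ and $\mathfrak n$ depend only on the spatial solver. It has two restrictions. The number $N$ of random variables is finite, and the constants blow up with $N$. Moreover, the mixed differences of the minimizers are *assumed* to satisfy

$$
\|\Delta u^{\alpha,\beta}\|_U\le C\prod_{i=1}^D2^{-r_i\alpha_i}\prod_{n=1}^Ne^{-\tilde g_n\beta_n}.\tag{1.3}
$$

This bound is checked numerically in [9], where its proof and the case $N=\infty$ are left open. The later paper [10] analyzes a related method for linear-quadratic problems. That method has one spatial and one quadrature index, so no mixed differences between random variables arise. We know of no proof of (1.3), and of no convergence rate for the CT with $N=\infty$.

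The linear theory does not apply, because $u^{\alpha,\beta}$ depends nonlinearly on the quadrature rule. Even a linear-quadratic problem involves the inverse of an averaged Hessian. Expanding a mixed difference of this inverse produces a sum over all ordered partitions of the active directions.

We remove both restrictions. Our results are the following.

1. If the discrete optimality conditions are uniformly stable and holomorphic in the control, weighted summability passes without loss from the mixed differences of the gradients to those of the minimizers (Theorem 4.1). Further, (1.3) follows from its linear counterpart, with the same rates (Theorem 4.2).
2. Let the gradients be holomorphic in $\zeta$ with $\ell^{p_0}$ anisotropy, and let their spatial mixed differences have product decay and $\ell^{p_1}$ anisotropy, where $p_0\le p_1\le1$ and $N\le\infty$. On a fixed mesh the CT has the rate $2/p_0-1$ (Theorem 4.4). Under the cost model of [9], the bound (1.2) holds whenever $2/p_1-1>\mu$, and an explicit algebraic rate holds otherwise (Theorem 4.5).
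3. The stability and regularity hypotheses hold for a class of elliptic OCPs that contains the test problems of [9], extended to $N=\infty$ (Theorem 5.1). In this class, the exponent $2/p-1$ and the order $W^{-2}\log^3W$ on the square are sharp (Proposition 5.3).

The proof rests on the fact that mixed differences of products are convolutions with respect to the componentwise maximum of multi-indices. Convolution algebras of commutative semigroups are classical [7]. We solve the optimality condition in a weighted algebra of this kind by localization, in the spirit of Wiener's lemma [13]; a nonlinear Wiener lemma for localized matrices is given in [12]. The notion of holomorphy and the linear quadrature estimates follow [1, 2, 15], and the counting argument adapts [5, 9]. Our finite element estimate is a version, for complex coefficients and in operator norm, of the two-dimensional analysis of Pflaum and Zhou [11]. We include proofs of these ingredients.

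Sections 2 and 3 introduce the problem, the method and the assumptions. Section 4 constructs the index sets and states the complexity results. Section 5 treats the model problem. The proofs are collected in the Appendix.

## 2. Problem setting

Let $U$ be a real Hilbert space with complexification $U_{\mathbb C}$, and let $\nu>0$. The variables $\zeta_1,\zeta_2,\dots$ are independent and uniform on $[-1,1]$, and $\Gamma=[-1,1]^{\mathbb N_+}$. A problem with $N<\infty$ variables is the special case in which nothing depends on $\zeta_n$ for $n>N$. We denote by $u$ the solution of (1.1) that is to be approximated.

For $\alpha\in\mathbb N_+^D$, let $J_\alpha(z,\zeta)$ be the value of $F$ at the discrete state generated by the control $z$ on the mesh $\alpha$. If the control is discretized as well, we first project $z$ orthogonally onto the discrete control space. The penalty term then forces the minimizers into that space. We write
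$$g_\alpha(z,\zeta):=\nabla_zJ_\alpha(z,\zeta)\in U .$$
Evaluating $g_\alpha$ takes one state solve and one adjoint solve.

Fix an open ball $\mathcal U\subset U_{\mathbb C}$ with center in $U$. Let $\mathcal H$ be the Banach space of bounded holomorphic maps $\mathcal U\to U_{\mathbb C}$, with the supremum norm. For $\varepsilon>0$ and a positive sequence $b\in\ell^1$, set
$$
\mathcal O(b)=\Big\{\zeta\in\mathbb C^{\mathbb N_+}\text{ finitely supported}:\ \sum_nb_n\operatorname{dist}(\zeta_n,[-1,1])<\varepsilon\Big\}.
$$
A function on $\mathcal O(b)$ is called holomorphic if it is holomorphic in every finite set of variables.

## 3. Combination technique

Let $\beta$ range over the sequences of positive integers with finitely many entries larger than one. Let $\mathbb E^\beta$ be the tensor Gauss–Legendre rule with $\beta_n$ nodes in the variable $\zeta_n$. We write $\mathbf i=(\alpha,\beta)$ and denote the set of these multi-indices by $\mathbb F$. Order, maximum $\vee$ and minimum $\wedge$ are componentwise, and $\mathbf 1=(1,1,\dots)$.

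The discrete control $u^{\mathbf i}$ solves the optimality condition
$$
G^{\mathbf i}(u^{\mathbf i})=0,\qquad G^{\alpha,\beta}(z):=\nu z+\mathbb E^\beta[g_\alpha(z,\cdot)].\tag{3.1}
$$

For a family $(a^{\mathbf i})$ in a vector space, the hierarchical surplus $\Delta a^{\mathbf i}$ is the backward difference in all components, with $a^{\mathbf i}=0$ if a component vanishes. It is characterized by
$$
a^{\mathbf i}=\sum_{\mathbf j\le\mathbf i}\Delta a^{\mathbf j}\qquad\forall\,\mathbf i\in\mathbb F.\tag{3.2}
$$
The operators $\Delta^{\rm det}$ and $\Delta^{\rm stoc}$ take differences in $\alpha$ only and in $\beta$ only. For a finite set $\mathcal I\subset\mathbb F$, the CT approximation is
$$
\mathcal M_{\mathcal I}(u)=\sum_{\mathbf i\in\mathcal I}\Delta u^{\mathbf i},
$$
and we set $\text{Error}[\mathcal M_{\mathcal I}]=\|u-\mathcal M_{\mathcal I}(u)\|_U$.

**Assumption 1 (Stability).** Every $G^{\mathbf i}$ extends to an element of $\mathcal H$, and there are $R,M>0$ such that, for all $\mathbf i$:

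- $u^{\mathbf i}$ is the only zero of $G^{\mathbf i}$ in $\mathcal U\cap U$;
- $\mathcal U$ contains the open ball of radius $R$ around $u^{\mathbf i}$;
- $\|G^{\mathbf i}\|_{\mathcal H}\le M$ and $\|DG^{\mathbf i}(u^{\mathbf i})^{-1}\|\le M$.

Moreover, $u^{\mathbf i}\to u$ as $\mathbf i\to\infty$ componentwise.

**Assumption 2 (Regularity of the gradients).** There are $\varepsilon,C_g>0$, rates $r\in(0,\infty)^D$, exponents $0<p_0\le p_1\le1$, and positive sequences $b^0\le b^1$ with $b^j\in\ell^{p_j}$, such that each map $\zeta\mapsto g_\alpha(\cdot,\zeta)\in\mathcal H$ extends holomorphically to $\mathcal O(b^0)$ and
$$
\sup_{\zeta\in\mathcal O(b^0)}\|g_\alpha(\cdot,\zeta)\|_{\mathcal H}\le C_g,\qquad
\sup_{\zeta\in\mathcal O(b^1)}\|\Delta^{\rm det}g_\alpha(\cdot,\zeta)\|_{\mathcal H}\le C_g2^{-r\cdot\alpha}.
$$

Assumption 2 concerns state and adjoint solves at a given control and a given parameter. It involves neither quadrature nor minimizers.

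**Remark 1 (Nonconvex problems).** Assumption 1 does not require convexity. Let $u$ be a local minimizer with boundedly invertible Hessian, as in [9]. Suppose that Assumption 2 holds on a ball around $u$, and that $G^{\mathbf i}\to\nabla J$ at its real points. By (7.4) and Lemma 4.3 below, $\sum\|\Delta G^{\mathbf i}\|_{\mathcal H}<\infty$. For large $\mathbf k$, all $G^{\mathbf i}$ with $\mathbf i\ge\mathbf k$ are therefore as close in $\mathcal H$ to $\nabla J$ as we wish. Cauchy's estimates and the contraction principle give Assumption 1 for these indices on a smaller ball. Our results then apply to the hierarchy that starts at level $\mathbf k$: only finitely many directions are shifted, and the proofs use only positivity and polynomial exactness of the rules.

## 4. Construction of the multi-index set $\mathcal I$

### 4.1 Decay of the error contributions

A *weight* is a function $w:\mathbb F\to[1,\infty)$ such that
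$$w(\mathbf 1)=1,\qquad w(\mathbf i\vee\mathbf j)\le w(\mathbf i)\,w(\mathbf j).$$
Every product $\prod_nw_n(i_n)$ with $w_n\ge1$ and $w_n(1)=1$ is a weight, however fast or irregularly the $w_n$ grow. Products, positive powers and finite-valued suprema of weights are weights. The same definition applies to functions of $\beta$ alone.

**Theorem 4.1.** *Let Assumption 1 hold and let $0<q\le1$. There are $\delta,C>0$, depending only on $q,R,M$ and $\mathcal U$, with the following property. If a weight $w$ and an index $\mathbf k\in\mathbb F$ satisfy*
$$
\sum_{\mathbf i\not\le\mathbf k}w(\mathbf i)\|\Delta G^{\mathbf i}\|_{\mathcal H}^q\le\delta,\tag{4.1}
$$
*then*
$$
\sum_{\mathbf i\in\mathbb F}w(\mathbf i)\|\Delta u^{\mathbf i}\|_U^q\le C\Big(\sum_{\mathbf i\le\mathbf k}w(\mathbf i)\Big)^2.
$$
*In particular, $\sum w\|\Delta G\|_{\mathcal H}^q<\infty$ implies $\sum w\|\Delta u\|_U^q<\infty$.*

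The surplus $\Delta G^{\alpha,\beta}$ is linear in the discrete gradients: for $(\alpha,\beta)\ne\mathbf 1$ it equals $\Delta^{\rm stoc}\mathbb E^\beta[\Delta^{\rm det}g_\alpha]$. This is the kind of quantity estimated in multi-index stochastic collocation [5, 6]. Theorem 4.1 carries such estimates over to the controls, and it requires no lower bound on $\nu$ or smallness of the randomness. Its uniformity in $w$ also gives bounds for individual indices.

**Theorem 4.2.** *Let Assumption 1 hold, let $t\in(0,\infty)^D$, and let $v(\beta)$ be a weight. If*
$$
\|\Delta G^{\alpha,\beta}\|_{\mathcal H}\le2^{-t\cdot\alpha}E_\beta,\qquad\sum_\beta v(\beta)E_\beta<\infty,
$$
*then*
$$
\sum_\beta v(\beta)\|\Delta u^{\alpha,\beta}\|_U\le C\,2^{-t\cdot\alpha}\qquad\forall\alpha.
$$
*If $N<\infty$ and $\Delta G^{\alpha,\beta}$ satisfies (1.3) in the norm of $\mathcal H$, then $\Delta u^{\alpha,\beta}$ satisfies (1.3) with the same rates.*

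For $N<\infty$, Assumptions 1 and 2 thus imply (1.3) with $\tilde g_n=2\log\rho_n$, for any $\rho_n>1$ with $\sum_{n\le N}b_n^1(\rho_n-1)<\varepsilon$. This follows from the quadrature estimate (7.3).

### 4.2 An a-priori construction

Let $\Delta W_{\mathbf i}$ be the cost of computing $\Delta u^{\mathbf i}$, and set $\text{Work}[\mathcal M_{\mathcal I}]=\sum_{\mathbf i\in\mathcal I}\Delta W_{\mathbf i}$.

**Assumption 3 (Work).** For some $\gamma\in(0,\infty)^D$ and $B\ge2$,
$$
\Delta W_{\alpha,\beta}\le C\,2^{\gamma\cdot\alpha}W_\beta,\qquad W_\beta:=\prod_{n:\,\beta_n>1}(B\beta_n).
$$

For finite $N$ this is equivalent to the cost model of [9]. It holds with $B=2$ if solving (3.1) costs $O(2^{\gamma\cdot\alpha}\prod_n\beta_n)$. No reuse of nodes or solutions is assumed.

**Remark 2 (Profits).** For $0<q<1$, the function $(2^{\gamma\cdot(\alpha-\mathbf 1)}W_\beta)^{1-q}$ is a weight. By Theorem 4.1, the profit summability criterion of [8], which yields the rate $1/q-1$ for quasi-optimal sets, holds for the controls whenever it holds for the gradients.

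To build the index sets, let $b\in\ell^p$ be positive, with $0<p\le1$. Set $\rho_*=1+\varepsilon/(4\|b\|_{\ell^1})$ and
$$
\sigma(\beta)=\sup\Big\{\prod_n\rho_n^{\beta_n-1}:\ \rho_n\ge\rho_*,\ \sum_nb_n(\rho_n-\rho_*)\le\frac\varepsilon2\Big\}.\tag{4.2}
$$
This is a nondecreasing weight. It depends only on $b$ and $\varepsilon$, and evaluating it is a concave maximization of the logarithm over the variables with $\beta_n>1$.

**Lemma 4.3.** *Let $A=4/(1-\rho_*^{-1})$. For every bounded holomorphic function $h$ on $\mathcal O(b)$ with values in a Banach space,*
$$
\|\Delta^{\rm stoc}\mathbb E^\beta[h]\|\le\sigma(\beta)^{-2}\Big(\prod_{n:\,\beta_n>1}A\Big)\sup_{\mathcal O(b)}\|h\|.
$$
*Moreover, for every $B'\ge1$,*
$$
\sum_\beta\sigma(\beta)^{-p}\prod_{n:\,\beta_n>1}(B'\beta_n)<\infty.
$$

Let $\sigma_j$ be the weight (4.2) associated with $b^j$. For $j=0,1$ and $0<\theta<1$, define
$$
s_j=\frac2{p_j}-1,\qquad v_j=\sigma_j^{2-p_j},\qquad s_\theta=(1-\theta)s_0+\theta s_1,\qquad v_\theta=v_0^{1-\theta}v_1^\theta.
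$$

### 4.3 Complexity analysis

We first fix the mesh. The result uses only the first bound in Assumption 2.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and fix $\bar\alpha$. The limit $u^{\bar\alpha}=\lim_{\beta\to\infty}u^{\bar\alpha,\beta}$ exists. For $T\ge1$, the set $\mathcal I_T=\{\beta:v_0(\beta)\le T\}$ satisfies*
$$
\sum_{\beta\in\mathcal I_T}W_\beta\le CT^{1/s_0},\qquad
\Big\|u^{\bar\alpha}-\sum_{\beta\in\mathcal I_T}\Delta^{\rm stoc}u^{\bar\alpha,\beta}\Big\|_U\le\frac CT,
$$
*with $C$ independent of $\bar\alpha$ and $T$.*

The first sum bounds the total number of collocation points in all the OCPs solved. The rate is thus $2/p_0-1$, as for Smolyak quadrature of a given integrand [15].

We next vary the mesh as well. Let
$$
\mu=\min_i\frac{r_i}{\gamma_i},\qquad\mathfrak n=\#\{i:r_i/\gamma_i=\mu\}.
$$
Choose $\theta\in(0,1]$ with $\theta\mu<s_\theta$. Set $\chi=1/(1+\theta\mu)$, fix $\tau\in(\chi\theta\mu,\chi s_\theta)$, and define
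$$
\mathcal I(L)=\big\{(\alpha,\beta):\ (\theta r+\gamma)\cdot\alpha+\tau^{-1}\log_2v_\theta(\beta)\le L\big\}.\tag{4.3}
$$

**Theorem 4.5 (Main theorem).** *Let Assumptions 1–3 hold, with $N\le\infty$. The sets (4.3) are finite and downward closed. There are constants $C,C_W,W_0$ such that, for $W\ge W_0$ and*
$$
L=\chi^{-1}\big(\log_2(W/C_W)-(\mathfrak n-1)\log_2\log_2W\big),
$$
*we have*
$$
\text{Work}[\mathcal M_{\mathcal I(L)}]\le W,\qquad
\text{Error}[\mathcal M_{\mathcal I(L)}]\le C\,W^{-\theta\mu}(\log W)^{(\theta\mu+1)(\mathfrak n-1)}.
$$
*In particular:*

1. *If $2/p_1-1>\mu$, one may take $\theta=1$, and (1.2) holds.*
2. *Otherwise, the CT attains every algebraic rate smaller than $\dfrac{\mu s_0}{\mu+s_0-s_1}$.*

*The constants depend only on $\nu$, $\theta$, $\tau$ and the quantities in Assumptions 1–3.*

The bound is therefore uniform over all truncations to finitely many variables that satisfy the assumptions with common constants. For a fixed finite $N$, the unused entries of $b^j$ may be taken exponentially small, so case 1 always applies. An exponent of the form in case 2 appears for linear multilevel quadrature in [14].

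## 5. A model problem

### 5.1 Validity of the assumptions

Let $U=L^2(\mathcal D)$, $V=H_0^1(\mathcal D)$, and consider
$$
-\nabla\cdot(\kappa\nabla y)=\phi+u,\qquad
\kappa=\exp\Big(\sum_n\zeta_n\psi_n\Big),\qquad
F(y)=\Phi\big(\tfrac12\|y-y_d\|_{L^2}^2\big).\tag{5.1}
$$
Here $\phi\in L^2(\mathcal D)$, and $\Phi$ is an entire function that is real, nondecreasing and convex on $[0,\infty)$. The choice $\Phi(t)=t$ is the tracking problem of [9]. The choice $\Phi(t)=e^t$ gives a nonlinear optimality condition.

We consider two conforming Galerkin discretizations, with exact integration in space.

- **(a) Isotropic.** $\mathcal D\subset\mathbb R^d$ is a convex polytope, $d\le3$, and $y_d\in L^2$. We use linear elements on quasi-uniform, shape-regular meshes of size comparable to $2^{-\alpha}$. Set $D=1$ and $m=1$.
- **(b) Anisotropic.** $\mathcal D=(0,1)^2$ and $y_d\in H^2\cap H_0^1$. We use bilinear elements with mesh sizes $h_i=2^{-\alpha_i-1}$. Set $D=2$ and $m=3$.

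In both cases the minimizer over $L^2$ lies in the finite element space, so it coincides with the fully discrete control of [9].

**Theorem 5.1.** *Let $b^0\le b^1$ be positive sequences with $b^j\in\ell^{p_j}$, $0<p_0\le p_1\le1$, and suppose that*
$$
\|\psi_n\|_{L^\infty}\le b_n^0,\qquad\|\psi_n\|_{W^{m,\infty}}\le b_n^1.
$$
*In cases (a) and (b), and for every $\nu>0$, Assumptions 1 and 2 hold with $\varepsilon=1$ and $r_i=2$. Their constants depend on $(\psi_n)$ only through $b^0$ and $b^1$. The limit $u^{\bar\alpha}$ in Theorem 4.4 is the optimal control of the problem discretized in space only.*

Combining this with Theorem 4.5 gives the following.

**Corollary 5.2.** *In the setting of Theorem 5.1, assume that each discrete OCP is solved at a cost proportional to its number of unknowns. With $\theta=1$ and work $W\ge W_0$, the error is at most*

- *$CW^{-2/d}$ in case (a), if $p_1<2d/(d+2)$;*
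- *$CW^{-2}(\log W)^3$ in case (b), if $p_1<2/3$.*

The test problems of [9] have $\phi=1$, $y_d=\prod_i\sin(\pi x_i)$, and trigonometric $\psi_n$ with amplitudes $\sqrt3e^{-0.6n}$. They satisfy the hypotheses for every $p_1\in(0,1]$. Corollary 5.2 therefore proves the orders $W^{-2}$ and $W^{-2}\log^3W$ observed there, and extends them to $N=\infty$.

### 5.2 Sharpness

In this subsection we consider case (b) with $\Phi(t)=t$ and $\nu=1$. We charge $\Delta W_{\alpha,\beta}=2^{\alpha_1+\alpha_2}\prod_n\beta_n$, which is the size of the largest OCP in the surplus up to a constant.

**Proposition 5.3.**

1. *There are smooth data and $c>0$ such that every finite $\mathcal I$ with work at most $W$, $W\ge2$, has error at least $cW^{-2}(\log W)^3$.*
2. *Let $0<p\le1$ and $s>2/p-1$. There are $b\in\ell^p$, smooth $\phi,y_d$, and $c>0$ with the following property. For every finite $\mathcal I$ with work at most $W$, $W\ge2$, some expansion with $\|\psi_n\|_{W^{3,\infty}}\le b_n$ has error at least $cW^{-s}$.*

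For $p_0=p_1=p$, Theorem 4.5 gives every rate below $\min\{2,2/p-1\}$ in case (b), uniformly over the class defined by $b$. By Proposition 5.3, this exponent is optimal among index sets chosen from $b$.

## 6. Conclusions

For stable discretizations of holomorphic OCPs, the decay of the mixed differences of the controls follows from the corresponding linear estimate for the gradients. This turns the decay hypothesis of [9] into a theorem and extends the complexity bound to countably many random variables.

We verified the regularity assumption for linear elliptic state equations, with anisotropic refinement in two dimensions only. For other state equations, or for $D\ge3$, it has to be checked separately. As in [9], the cost of solving one discrete OCP is an assumption. Control constraints and nonsmooth risk measures destroy holomorphy in the control and are not covered.

## 7. Appendix

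Throughout, $C$ denotes a constant whose value may change from line to line.

### 7.1 Proof of Theorem 4.1

The proof uses neither the meaning nor the number of the components of $\mathbf i$, nor the convergence $u^{\mathbf i}\to u$.

*Step 1: the algebra.* For a family $a=(a^{\mathbf i})$ in a Banach space, let
$$
|a|_w=\sum_{\mathbf i}w(\mathbf i)\|\Delta a^{\mathbf i}\|^q.
$$
By (3.2), the families with $|a|_w<\infty$ form a weighted $\ell^q$ space. It is complete for the metric $|a-a'|_w$, and $\|a^{\mathbf i}\|^q\le|a|_w$ for every $\mathbf i$.

Let $P$ be a bounded $l$-linear map, applied to families index by index. Inserting (3.2) in each argument and using the uniqueness in (3.2) gives
$$
\Delta\big(P(a_1,\dots,a_l)\big)^{\mathbf j}=\sum_{\mathbf j_1\vee\dots\vee\mathbf j_l=\mathbf j}P\big(\Delta a_1^{\mathbf j_1},\dots,\Delta a_l^{\mathbf j_l}\big).\tag{7.1}
$$
Since $w$ is a weight and $q\le1$,
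$$
|P(a_1,\dots,a_l)|_w\le\|P\|^q\,|a_1|_w\cdots|a_l|_w.\tag{7.2}
$$

*Step 2: localization.* Set $T^{\mathbf i}=G^{\mathbf i}-G^{\mathbf i\wedge\mathbf k}$. By (3.2), $\Delta T^{\mathbf j}$ equals $\Delta G^{\mathbf j}$ if $\mathbf j\not\le\mathbf k$ and vanishes otherwise. Hence $|T|_w\le\delta$.

Fix $\mathbf m\le\mathbf k$. We seek a family $z$ in $U$ such that
$$
(G^{\mathbf m}+T^{\mathbf i})(u^{\mathbf m}+z^{\mathbf i})=0\qquad\text{for all }\mathbf i\in\mathbb F.
$$
With $H=DG^{\mathbf m}(u^{\mathbf m})$, the Taylor expansions at $u^{\mathbf m}$ read
$$
G^{\mathbf m}(u^{\mathbf m}+x)=Hx+\sum_{l\ge2}A_l[x^l],\qquad
T^{\mathbf i}(u^{\mathbf m}+x)=\sum_{l\ge0}T_l^{\mathbf i}[x^l],
$$
where $A_l$ and $T_l^{\mathbf i}$ are symmetric $l$-linear maps that send real arguments to $U$.

The map that sends an element of $\mathcal H$ to its $l$-th Taylor coefficient at $u^{\mathbf m}$ is linear. By Cauchy's estimate and polarization, its norm is at most $l^l/(l!R^l)\le(e/R)^l$. With $c=(e/R)^q$, we obtain
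$$
\|A_l\|^q\le M^qc^l,\qquad|T_l|_w\le\delta c^l.
$$

Define
$$
\Psi(z)=-H^{-1}\Big(\sum_{l\ge2}A_l[z^l]+\sum_{l\ge0}T_l[z^l]\Big)
$$
on the closed ball $|z|_w\le t/c$, where $0<t\le1/2$. By (7.2),
$$
|\Psi(z)|_w\le M^q(2M^qt^2+2\delta),\qquad
|\Psi(z)-\Psi(z')|_w\le cM^q(6M^qt+4\delta)\,|z-z'|_w.
$$
Choose first $t$ and then $\delta$ so small that the first bound is at most $t/c$ and the Lipschitz constant is at most $1/2$. These choices depend only on $q,R,M$.

Then $\Psi$ has a fixed point $z_{\mathbf m}$ in the ball. Its values are real and satisfy $\|z_{\mathbf m}^{\mathbf i}\|<R/e$. The Taylor series converge at these values, so $z_{\mathbf m}$ solves the required equations.

*Step 3: gluing.* If $\mathbf i\wedge\mathbf k=\mathbf m$, then $G^{\mathbf m}+T^{\mathbf i}=G^{\mathbf i}$. Uniqueness of the real zero gives $u^{\mathbf i}=u^{\mathbf m}+z_{\mathbf m}^{\mathbf i}$. Let $\iota_{\mathbf m}$ be the indicator function of $\{\mathbf i:\mathbf i\wedge\mathbf k=\mathbf m\}$. Then
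$$
u^{\mathbf i}=\sum_{\mathbf m\le\mathbf k}\iota_{\mathbf m}^{\mathbf i}\,(u^{\mathbf m}+z_{\mathbf m}^{\mathbf i})\qquad\forall\,\mathbf i.
$$
Each $\iota_{\mathbf m}$ is a product of one-dimensional indicators. Its surpluses lie in $\{0,\pm1\}$ and vanish unless $\mathbf j\le\mathbf k$. Thus $|\iota_{\mathbf m}|_w\le\sum_{\mathbf j\le\mathbf k}w(\mathbf j)$, and the same sum bounds the number of indices $\mathbf m$. Since $|u^{\mathbf m}+z_{\mathbf m}|_w\le\|u^{\mathbf m}\|^q+t/c\le C$, the estimate follows from (7.2).

Finally, every finite subset of $\mathbb F$ lies below some $\mathbf k$. Hence (4.1) holds for some $\mathbf k$ whenever $|G|_w<\infty$. ∎

### 7.2 Proof of Theorem 4.2

Let $0<\xi\le\min_i2^{-t_i}$, and let $k_i\ge1$ be the largest integer with $\xi2^{t_ik_i}\le1$. For a target index $a\in\mathbb N_+^D$, define
$$
w_a(\alpha,\beta)=v(\beta)\prod_{i=1}^D\omega_i(\alpha_i),\qquad
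\omega_i(l)=\begin{cases}\max\{1,\xi2^{t_il}\},&l=a_i,\\1,&l\ne a_i.\end{cases}
$$
This is a weight, and $\omega_i(l)=1$ for $l\le k_i$. With constants depending only on $t$,
$$
\sum_{l>k_i}\omega_i(l)2^{-t_il}\le C\xi,\qquad\sum_{l\ge1}\omega_i(l)2^{-t_il}\le C.
$$
For $\mathbf k=(k_1,\dots,k_D,\bar\beta)$, it follows that
$$
\sum_{\mathbf i\not\le\mathbf k}w_a(\mathbf i)\|\Delta G^{\mathbf i}\|_{\mathcal H}\le C\xi\sum_\beta v(\beta)E_\beta+C\sum_{\beta\not\le\bar\beta}v(\beta)E_\beta.
$$
Fix $\xi$ and $\bar\beta$, independently of $a$, so that the right side is at most the $\delta$ of Theorem 4.1 with $q=1$.

For $\mathbf i\le\mathbf k$ we have $w_a(\mathbf i)=v(\beta)$. Theorem 4.1 therefore bounds $\sum w_a\|\Delta u\|_U$ independently of $a$. Keep only the terms with $\alpha=a$ and use $w_a(a,\beta)\ge\xi^D2^{t\cdot a}v(\beta)$. This proves the first claim.

For the second claim, apply the first with all $D+N$ components in the role of $\alpha$, with $t=(r,\tilde g/\log2)$, and with no remaining $\beta$. ∎

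### 7.3 Proof of Lemma 4.3

For $l\ge2$, the difference of the Gauss rules with $l$ and $l-1$ nodes has norm at most $2$ on $C[-1,1]$. It annihilates polynomials of degree at most $2l-3$.

A function that is holomorphic near the closed Bernstein ellipse of parameter $\rho$, and bounded by $1$ on it, has Chebyshev coefficients of norm at most $2\rho^{-k}$. On such a function the difference is therefore at most $4\rho^{-2(l-1)}/(1-\rho^{-1})$.

Every point of the ellipse lies within distance $\rho-1$ of $[-1,1]$. Applying the bound in each active variable in turn gives
$$
\|\Delta^{\rm stoc}\mathbb E^\beta[h]\|\le\sup_{\mathcal O(b)}\|h\|\prod_{n:\,\beta_n>1}\frac{4\rho_n^{-2(\beta_n-1)}}{1-\rho_n^{-1}}
\qquad\text{if }\sum_{n:\,\beta_n>1}b_n(\rho_n-1)<\varepsilon.\tag{7.3}
$$
Every $\rho$ admitted in (4.2) satisfies $\sum b_n(\rho_n-1)\le3\varepsilon/4$. This proves the first claim.

For the second, set $x_n=2B'(2eb_n/\varepsilon)^p$ and choose $n_0$ with $\sum_{n>n_0}x_n<1$. Write $k=\beta-\mathbf 1$ and $K=\sum_{n>n_0}k_n$. In (4.2), take $\rho_n=\rho_*+\varepsilon k_n/(2b_nK)$ if $n>n_0$ and $k_n>0$, and $\rho_n=\rho_*$ otherwise. Since $K^K\le e^KK!$ and $k_n^{k_n}\ge k_n!$,
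$$
\sigma(\beta)^{-1}\le\prod_{n\le n_0}\rho_*^{-k_n}\cdot\frac{K!}{\prod_{n>n_0}k_n!}\prod_{n>n_0}\Big(\frac{2eb_n}\varepsilon\Big)^{k_n}.
$$
The multinomial coefficient is at least one, so its $p$-th power does not exceed it. Also $B'(k_n+1)\le(2B')^{k_n}$ for $k_n\ge1$. By the multinomial theorem, the series in the lemma is at most
$$
\Big(\sum_{l\ge0}B'(l+1)\rho_*^{-pl}\Big)^{n_0}\sum_{K\ge0}\Big(\sum_{n>n_0}x_n\Big)^K<\infty.\qquad∎
$$

### 7.4 Proofs of Theorems 4.4 and 4.5

Let $E_\beta^j=\sigma_j(\beta)^{-2}\prod_{n:\beta_n>1}A_j$, where $A_j$ is the constant of Lemma 4.3 for $b^j$. Assumption 2 and that lemma give
$$
\|\Delta G^{\alpha,\beta}\|_{\mathcal H}\le C\min\{E_\beta^0,\ 2^{-r\cdot\alpha}E_\beta^1\}\le C\,2^{-\theta r\cdot\alpha}E_\beta^\theta,\qquad E_\beta^\theta:=(E_\beta^0)^{1-\theta}(E_\beta^1)^\theta.\tag{7.4}
$$
The term $\nu z$ in (3.1) contributes only at $\mathbf i=\mathbf 1$ and is bounded on $\mathcal U$.

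We have $v_j\sigma_j^{-2}=\sigma_j^{-p_j}=v_j^{-1/s_j}$. Lemma 4.3 therefore yields
$$
\sum_\beta v_\theta(\beta)E_\beta^\theta<\infty,\qquad\sum_\beta W_\beta\,v_\theta(\beta)^{-1/s_\theta}<\infty\tag{7.5}
$$
for $\theta=0,1$. Hölder's inequality extends (7.5) to $0<\theta<1$. For the first sum use the powers $1-\theta$ and $\theta$, and for the second use $(1-\theta)s_0/s_\theta$ and $\theta s_1/s_\theta$. Consequently,
$$
\sum_{\beta:\,v_\theta(\beta)\le T}W_\beta\le CT^{1/s_\theta}.\tag{7.6}
$$

*Proof of Theorem 4.4.* We have $\|\Delta^{\rm stoc}G^{\bar\alpha,\beta}\|_{\mathcal H}\le CE_\beta^0$ uniformly in $\bar\alpha$. Apply Theorem 4.1 to the family indexed by $\beta$, with $q=1$ and $w=v_0$. By (7.5), the same $\mathbf k$ works for all $\bar\alpha$, so
$$\sum_\beta v_0(\beta)\|\Delta^{\rm stoc}u^{\bar\alpha,\beta}\|_U\le C.$$
This gives the existence of the limit and the error bound. The work bound is (7.6). ∎

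*Proof of Theorem 4.5.* The set $\mathcal I(L)$ is finite by (7.6), and downward closed because $v_\theta$ is nondecreasing. By (7.4), (7.5) and Theorem 4.2,
$$
\sum_\beta v_\theta(\beta)\|\Delta u^{\alpha,\beta}\|_U\le C\,2^{-\theta r\cdot\alpha}.\tag{7.7}
$$
Thus $\sum\Delta u^{\mathbf i}$ converges absolutely. Its sum is $u$, by (3.2) and Assumption 1.

Put $x_i=(\theta r_i+\gamma_i)\alpha_i$, $|x|=\sum_ix_i$ and $\Theta_i=\gamma_i/(\theta r_i+\gamma_i)$. The maximum of the $\Theta_i$ is $\chi$, and it is attained $\mathfrak n$ times. For $c\in\mathbb R$ and $l\ge0$,
$$
\sum_{\alpha:\ l<|x|\le l+1}2^{\Theta\cdot x+c|x|}\le C\,2^{(\chi+c)l}(1+l)^{\mathfrak n-1}.\tag{7.8}
$$
Indeed, the summand equals $2^{(\chi+c)|x|}\prod_i2^{-(\chi-\Theta_i)x_i}$. The directions with $\Theta_i<\chi$ contribute convergent geometric series. For each choice of these, the other $\mathfrak n$ directions admit $O((1+l)^{\mathfrak n-1})$ choices.

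Let $L\ge1$. By Assumption 3, (7.6), (7.8) and $\chi-\tau/s_\theta>0$,
$$
\text{Work}[\mathcal M_{\mathcal I(L)}]\le C\sum_{|x|\le L}2^{\Theta\cdot x}\,2^{\tau(L-|x|)/s_\theta}\le C\,2^{\chi L}L^{\mathfrak n-1}.
$$

If $|x|\le L$ and $(\alpha,\beta)\notin\mathcal I(L)$, then $v_\theta(\beta)>2^{\tau(L-|x|)}$. Since $\theta r\cdot\alpha=|x|-\Theta\cdot x$, (7.7) gives
$$
\text{Error}[\mathcal M_{\mathcal I(L)}]\le C\sum_{|x|>L}2^{\Theta\cdot x-|x|}+C\sum_{|x|\le L}2^{\Theta\cdot x-|x|}\,2^{-\tau(L-|x|)}\le C\,2^{(\chi-1)L}L^{\mathfrak n-1}.
$$
The last step uses (7.8), together with $\chi-1<0$ and $\chi-1+\tau>0$.

Insert the stated $L$, take $C_W$ large, and use $1-\chi=\chi\theta\mu$. This gives both bounds. The two special cases follow by solving $\theta\mu<s_\theta$ for $\theta$. ∎

### 7.5 Proof of Theorem 5.1

In this subsection $\|\cdot\|$ is the norm of $L^2(\mathcal D;\mathbb C)$ or of operators on it. The forms $\langle f,v\rangle=\int fv$ and $a(y,v)=\int\kappa\nabla y\cdot\nabla v$ are bilinear, without conjugation.

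Let $S$ and $S_\alpha$ be the exact and Galerkin solution operators, and let $P_\alpha$ be the Galerkin projection. They are well defined when $\kappa$ is bounded and $\operatorname{Re}\kappa\ge\kappa_0>0$. The operators $S$ and $S_\alpha$ are symmetric for $\langle\cdot,\cdot\rangle$.

**Lemma 7.1.** *In case (b), let $\operatorname{Re}\kappa\ge\kappa_0>0$ and $\|\kappa\|_{W^{3,\infty}}\le\kappa_1$. With $C=C(\kappa_0,\kappa_1)$,*
$$
\|\Delta^{\rm det}(S_\alpha^2)\|\le C4^{-\alpha_1-\alpha_2},\qquad
\|\Delta^{\rm det}S_\alpha f\|\le C4^{-\alpha_1-\alpha_2}\|f\|_{H^2}\quad\forall f\in H^2\cap H_0^1.
$$

*Proof.* Let $X_l\subset H_0^1(0,1)$ be the piecewise linear space of level $l$, and let $X_\infty=H_0^1(0,1)$. We allow $\alpha_i=\infty$ and write $V^\alpha$ for the closure of $X_{\alpha_1}\otimes X_{\alpha_2}$ in $H_0^1(\mathcal D)$. Let $I_i$ be nodal interpolation in $x_i$, and let $\Pi_i$ be averaging in $x_i$ over the mesh intervals. Each estimate below also holds with the two directions exchanged.

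*Step 1: semi-discrete regularity.* Let $l\le\infty$, and let $z\in V^{(\infty,l)}$ satisfy
$$
a(z,v)=\langle f,v\rangle+\langle\varphi,\partial_2v\rangle\qquad\forall v\in V^{(\infty,l)},
$$
where $f,\varphi,\partial_1\varphi\in L^2$ and $\varphi=0$ for $x_1\in\{0,1\}$. We claim that
$$
\|\nabla\partial_1z\|\le C(\|f\|+\|\partial_1\varphi\|).\tag{7.9}
$$

Let $z_k$ be the Galerkin approximation of $z$ in $\operatorname{span}\{\sin j\pi x_1:j\le k\}\otimes X_l$. Test with $-\partial_1^2\bar z_k$ and integrate by parts in $x_1$. The boundary terms vanish, because $\partial_1^2z_k$, $\partial_2z_k$ and $\varphi$ vanish for $x_1\in\{0,1\}$. We obtain
$$
\int\partial_1(\kappa\nabla z_k)\cdot\nabla\partial_1\bar z_k=-\int f\,\partial_1^2\bar z_k+\int\partial_1\varphi\,\partial_1\partial_2\bar z_k.
$$
Take real parts and use $\|\nabla z_k\|\le C(\|f\|+\|\varphi\|)$ and $\|\varphi\|\le\|\partial_1\varphi\|$. This gives (7.9) for $z_k$, and letting $k\to\infty$ proves the claim. In particular, $S:L^2\to H^2\cap H_0^1$ is bounded.

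*Step 2: error in one direction.* Let $z\in V^{(\infty,\alpha_2)}$ with $\nabla\partial_1z\in L^2$. Then $I_1z\in V^\alpha$ and $\|\nabla(z-I_1z)\|\le Ch_1\|\nabla\partial_1z\|$. By Céa's lemma, $\epsilon=z-P_\alpha z$ obeys the same bound.

By Galerkin orthogonality and (7.9),
$$
\|\epsilon\|^2=a\big(\epsilon,(I-I_1)S_{(\infty,\alpha_2)}\bar\epsilon\big)\le Ch_1\|\nabla\epsilon\|\,\|\epsilon\|.
$$
Hence, for all $\alpha_2\le\infty$,
$$
\|z-P_\alpha z\|\le Ch_1^2\|\nabla\partial_1z\|,\qquad\|S_{(\infty,\alpha_2)}-S_\alpha\|\le Ch_1^2.\tag{7.10}
$$

*Step 3: mixed regularity.* Let $f\in H^2\cap H_0^1$ and $y=Sf$. Then $-\nabla^2y=f_1+f_2$, where $\nabla^2$ is the Laplacian and
$$
f_1=\kappa^{-1}(f+\partial_2\kappa\,\partial_2y),\qquad f_2=\kappa^{-1}\partial_1\kappa\,\partial_1y.
$$
Each $f_i$ lies in $H^1$ and vanishes for $x_i\in\{0,1\}$. The double sine coefficients satisfy $\pi^2|k|^2\hat y_k=\hat f_{1,k}+\hat f_{2,k}$, and $\sum_kk_i^2|\hat f_{i,k}|^2\le C\|\partial_if_i\|^2$.

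Since $k_1k_2(k_1+k_2)\le2|k|^2\min(k_1,k_2)$, the derivatives $\partial_1^2\partial_2y$ and $\partial_1\partial_2^2y$ are bounded in $L^2$ by $C\|f\|_{H^2}$. It follows that $\|\partial_i^2f_i\|\le C\|f\|_{H^2}$, and so $\sum_kk_i^4|\hat f_{i,k}|^2\le C\|f\|_{H^2}^2$.

Using now $k_1^2k_2^2\le|k|^2\min(k_1,k_2)^2$, we conclude that
$$
\|y\|_{\rm mix}:=\max_{0\le j_1,j_2\le2}\|\partial_1^{j_1}\partial_2^{j_2}y\|\le C\|f\|_{H^2}.
$$

*Step 4: the mixed error.* Define
$$
K_1=S_{(\alpha_1,\infty)}-S,\qquad K_2=S_{(\infty,\alpha_2)}-S,\qquad K_{12}=S_\alpha-S-K_1-K_2.
$$
By (7.10), $\|K_i\|\le Ch_i^2$ and $\|K_{12}\|\le C\min(h_1,h_2)^2$. We claim that
$$
\|K_{12}f\|\le Ch_1^2h_2^2\|f\|_{H^2}\qquad\forall f\in H^2\cap H_0^1.\tag{7.11}
$$

With $y=Sf$, set
$$
\eta_i=(I-I_i)y,\qquad\eta=(I-I_1)(I-I_2)y,\qquad z_1=P_{(\alpha_1,\infty)}\eta_1,\qquad z_2=P_{(\infty,\alpha_2)}\eta_2.
$$
The Galerkin spaces are nested and $I_1I_2y\in V^\alpha$. Therefore
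$$
K_{12}f=(I-P_\alpha)\big(y-P_{(\alpha_1,\infty)}y-P_{(\infty,\alpha_2)}y\big)=(I-P_\alpha)(\eta-z_1-z_2).
$$

Consider first $\eta$. Tensor product interpolation gives $\|\eta\|+h_i\|\partial_i\eta\|\le Ch_1^2h_2^2\|y\|_{\rm mix}$. On each mesh interval in $x_i$, the function $\partial_i\eta$ has mean zero, while $\partial_iv$ is constant in $x_i$ for $v\in V^\alpha$. Hence
$$
|a(\eta,v)|=\Big|\sum_i\int(\kappa-\Pi_i\kappa)\,\partial_i\eta\,\partial_iv\Big|\le Ch_1^2h_2^2\|y\|_{\rm mix}\|\nabla v\|.
$$
By coercivity, $\|P_\alpha\eta\|\le Ch_1^2h_2^2\|y\|_{\rm mix}$.

Consider next $z_2$. For $v\in V^{(\infty,\alpha_2)}$, the same cancellation in $x_2$ and an integration by parts in $x_1$ give
$$
a(z_2,v)=-\langle\partial_1(\kappa\,\partial_1\eta_2),v\rangle+\langle\varphi,\partial_2v\rangle,\qquad\varphi=(\kappa-\Pi_2\kappa)\,\partial_2\eta_2.
$$
Here $\varphi=0$ for $x_1\in\{0,1\}$. Since $\partial_1$ commutes with $I_2$ and $\Pi_2$,
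$$
\|\partial_1(\kappa\,\partial_1\eta_2)\|+\|\partial_1\varphi\|\le Ch_2^2\|y\|_{\rm mix}.
$$
By (7.9) and (7.10), $\|(I-P_\alpha)z_2\|\le Ch_1^2h_2^2\|y\|_{\rm mix}$. The term $z_1$ is symmetric, and Step 3 yields (7.11).

*Step 5: conclusion.* By (7.11) and Step 1, $\|K_{12}S\|\le Ch_1^2h_2^2$. Transposition gives the same bound for $SK_{12}$. The products $K_1K_2$, $K_2K_1$, $K_iK_{12}$, $K_{12}K_i$ and $K_{12}^2$ are all $O(h_1^2h_2^2)$, by the bounds at the start of Step 4. Thus
$$
S_\alpha^2=S^2+\big[(S+K_1)^2-S^2\big]+\big[(S+K_2)^2-S^2\big]+O(h_1^2h_2^2),
$$
where the $i$-th bracket depends only on $\alpha_i$ and is $O(h_i^2)$.

The function $S_\alpha f=Sf+K_1f+K_2f+K_{12}f$ has an expansion of the same form. A difference in $\alpha_i$ removes the terms that do not depend on $\alpha_i$. No difference is taken when $\alpha_i=1$, and in that case $h_i$ is a constant. Both estimates follow. ∎

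*Proof of Theorem 5.1.* On $\mathcal O(b^0)$, with $\varepsilon=1$,
$$
|\operatorname{Im}\log\kappa|\le1,\qquad|\operatorname{Re}\log\kappa|\le\|b^0\|_{\ell^1}+1.
$$
Hence $\kappa$ is uniformly bounded and $\operatorname{Re}\kappa\ge e^{-\|b^0\|_{\ell^1}-1}\cos1$. The operators $S_\alpha$ are therefore uniformly bounded and holomorphic in $\zeta$. On $\mathcal O(b^1)$, $\kappa$ is also uniformly bounded in $W^{m,\infty}$.

For a family $a_\alpha$, let $[a]=\sup_\alpha4^{\alpha_1+\dots+\alpha_D}\|\Delta^{\rm det}a_\alpha\|$. In case (b), Lemma 7.1 bounds $[S_\alpha^2]$ and $[S_\alpha y_d]$ uniformly on $\mathcal O(b^1)$.

In case (a), write the equation as $-\nabla^2y=\kappa^{-1}(f+\nabla\kappa\cdot\nabla y)$. Since $\mathcal D$ is convex, this gives uniform $H^2$ regularity. The Aubin–Nitsche argument yields $\|S-S_\alpha\|\le C4^{-\alpha}$, and the same two bounds follow.

With $f=\phi+z$, the gradient is
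$$
g_\alpha(z,\zeta)=\Phi'(a_\alpha)\,(S_\alpha^2f-S_\alpha y_d),\qquad
a_\alpha=\tfrac12\langle S_\alpha^2f,f\rangle-\langle S_\alpha y_d,f\rangle+\tfrac12\langle y_d,y_d\rangle.
$$
For any ball $\mathcal U$, this formula defines a uniformly bounded, holomorphic map from $\mathcal O(b^0)$ to $\mathcal H$.

By (7.1) and $\sum_{\max(l,l')=j}4^{-l-l'}\le4^{-j}$, the norm $[\cdot]$ is submultiplicative. Expanding the entire function $\Phi'$ in its power series bounds $[g_\alpha(z,\zeta)]$ uniformly for $z\in\mathcal U$ and $\zeta\in\mathcal O(b^1)$. This proves Assumption 2.

The quadrature weights are positive and $F$ is convex. Each discrete objective is therefore $\nu$-strongly convex, so $G^{\mathbf i}$ has exactly one real zero and $\|DG^{\mathbf i}(u^{\mathbf i})^{-1}\|\le1/\nu$. Comparing with the control $0$ and using $F\ge\Phi(0)$ gives $\|u^{\mathbf i}\|\le C_0$ uniformly. We take $R=1$ and let $\mathcal U$ be the ball of radius $C_0+1$ around $0$.

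Finally, strong convexity gives $\nu\|u^{\mathbf i}-u\|\le\|G^{\mathbf i}(u)\|$. The functions $g_\alpha(u,\cdot)$ converge uniformly on the compact space $\Gamma$ to the exact gradient, which is continuous in $\zeta$. The positive rules $\mathbb E^\beta$ converge on continuous functions, by the density of polynomials. Hence $G^{\mathbf i}(u)\to\nabla J(u)=0$, which completes Assumption 1. The same argument with $\alpha=\bar\alpha$ fixed identifies $u^{\bar\alpha}$. ∎

### 7.6 Proof of Proposition 5.3

Let $y_*=2\sin(\pi x_1)\sin(\pi x_2)$, which has unit norm in $L^2$.

*Part 1.* Take $\kappa=1$, $\phi=0$ and $y_d=y_*$. Only the surpluses with $\beta=\mathbf 1$ are nonzero.

The $L^2$ projection of $\sqrt2\sin\pi x$ onto $X_l$ is the first discrete eigenfunction. Its squared norm $m_l$ is positive and nondecreasing in $l$. With $h=2^{-l-1}$, its eigenvalue is
$$
\lambda_l=\frac6{h^2}\,\frac{1-\cos\pi h}{2+\cos\pi h}=\pi^2+\frac{\pi^4h^2}{12}+O(h^4).
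$$
The $\lambda_l$ decrease strictly, so $\lambda_{l-1}-\lambda_l\ge c4^{-l}$. Solving (3.1) gives
$$
\langle u^{\alpha,\mathbf 1},y_*\rangle=m_{\alpha_1}m_{\alpha_2}\,f(\lambda_{\alpha_1}+\lambda_{\alpha_2}),\qquad f(\Lambda)=\frac\Lambda{1+\Lambda^2}.
$$

On $[2\pi^2,2\lambda_1]$, the functions $f$, $-f'$ and $f''$ are bounded below by a positive constant. Hence $\Delta^{\rm det}f(\lambda_{\alpha_1}+\lambda_{\alpha_2})\ge c4^{-\alpha_1-\alpha_2}$ for every $\alpha$. The surpluses of $m_{\alpha_1}m_{\alpha_2}$ are nonnegative, and the first is positive. By (7.1),
$$
\langle\Delta u^{\alpha,\mathbf 1},y_*\rangle\ge c4^{-\alpha_1-\alpha_2}\qquad\forall\alpha.
$$

Let $l$ be the smallest integer with $(l-1)2^l\ge2W$. At most half of the $l-1$ indices $(\alpha,\mathbf 1)$ with $\alpha_1+\alpha_2=l$ can belong to $\mathcal I$. Testing the error with $y_*$ gives
$$
\text{Error}[\mathcal M_{\mathcal I}]\ge c(l-1)4^{-l}\ge cW^{-2}(\log W)^3.
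$$

*Part 2.* Take $b_n=n^{-(s+1)/2}$, which lies in $\ell^p$, together with $\phi=y_*$ and $y_d=0$. For constant functions $\psi_n=c_n$ with $0\le c_n\le b_n$, the optimal control is
$$
u=-\frac{\mathfrak m}{\mathfrak m+4\pi^4}\,y_*,\qquad
\mathfrak m=\mathbb E\big[e^{-2\sum c_n\zeta_n}\big]=\prod_{n:\,c_n>0}\frac{\sinh2c_n}{2c_n}.
$$

Let $\mathcal N$ be the set of $n$ such that $\beta_n>1$ for some $(\alpha,\beta)\in\mathcal I$. The work bound gives $\#\mathcal N\le W$. All other variables are evaluated only at zero. The sequence $c=b$ and its restriction to $\mathcal N$, extended by zero, therefore produce the same CT approximation.

Since $\sinh(2c)/(2c)\ge1+\frac23c^2$, the two values of $\mathfrak m$ differ by at least
$$
\tfrac23\sum_{n\notin\mathcal N}b_n^2\ge\tfrac23\sum_{n>W}b_n^2\ge cW^{-s}.
$$
Both values are bounded independently of $\mathcal I$. The two optimal controls thus differ by at least $cW^{-s}$, and one of the two errors is at least half of this. ∎
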